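\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\title{On the Exact Cost of Fitting Hard Adversarial Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small model that fits noisy labels must have a large Lipschitz constant. Liu et al.\ carried this law of robustness over to adversarial training, but the adversarial budget enters their bound through an implicit term that vanishes when the data are fit exactly. In this work, we determine the exact trade-off between model size, Lipschitz constant, budget, training loss and instance difficulty for high-dimensional Gaussian inputs. Our lower and upper bounds on the size agree up to a factor $1+o(1)$. The optimal Lipschitz constant has a closed form for interpolating models, and it diverges at a finite budget. The lower bound rests on the transport form of the Blaschke--Santal\'o inequality. We then show that the training budget is subtracted, one for one, from the radius at which a model of given size can be robust on test data. Finally, we prove a bound with explicit dependence on the budget for every isoperimetric distribution.
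\end{abstract}

\textbf{Keywords:} adversarial training, overfitting, law of robustness, transport inequalities.

\section{Introduction}

Adversarial training \citep{madry} is the standard defense against small input perturbations, and it overfits badly \citep{rice}. \citet{liu} traced this to the fitting of hard training instances. Their main theorem (Section~5.2 of their paper) concerns $n$ instances from a $c$-isoperimetric distribution on $\R^m$ with label noise $\sigma^2$. It states that a model with $b$ parameters and adversarial training loss $C$ satisfies, up to a confidence term,
\begin{equation}\label{eq:liu}
\Lip(f)\ \ge\ \frac{\gamma_h}{2^7}\sqrt{\frac{nm}{c\,b\log(4WJ/\gamma_h)}},\qquad \gamma_h=\sigma^2+h^2(C,\epsilon)-C .
\end{equation}
Here $W$ and $J$ describe the parametrization, and $h(C,\epsilon)$ is the least half-width of the output range around a training point among well-fitted models.

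The budget $\epsilon$ enters \eqref{eq:liu} only through $h$. Their proof shows that the clean loss is at most $C-h^2$, so $h^2\le C$. Hence, however large $\epsilon$ is, \eqref{eq:liu} never exceeds the order of the bound of \citet{bs} for clean interpolation, and at $C=0$ it does not depend on $\epsilon$ at all.

In this paper, we solve the problem behind \eqref{eq:liu} for Gaussian inputs. Let $p$ be the frequency of the rarer label, and let $\kappa=b\log(1+WJ)/(nm)$. As a special case of our result, the smallest Lipschitz constant with which a class of this size can reach zero adversarial training loss is
\begin{equation}\label{eq:star}
L^\star=\frac{2}{\sqrt{2\,(1-e^{-\kappa/p})}-2\epsilon},
\end{equation}
up to a factor $1+o(1)$ in $\kappa$. When the denominator is negative, no model reaches zero loss. The general result covers every loss level below the variance of the labels.

The proof has two steps. We first give each training instance a price, such that the prices sum to at most the model size and two instances can be held apart only if their two prices cover the distance. This step uses a symmetrized transport inequality together with the fact that every large subset of the sample is nearly centered. We then solve the resulting allocation problem and realize its optimum by an explicit model.

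\textbf{Contributions.}
1) We find the exact model size needed for any given budget, Lipschitz constant and training loss (Theorem~\ref{thm:main}), and show that it adds up over mixture components (Corollary~\ref{cor:mix}).
2) We find the exact threshold at which fitting hard instances drives the robust test error to one (Theorem~\ref{thm:test}).
3) For all isoperimetric inputs, we add to \eqref{eq:liu} two budget-dependent bounds, both of optimal order (Theorem~\ref{thm:iso}).

\textbf{Notation and terminology.}
Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $G=\mathcal N(0,I_m/m)$. Labels lie in $\{-1,+1\}$. A \emph{class} $\F=\{f_w:w\in\mathcal W\}$ consists of continuous functions $\R^m\to[-1,1]$, where $\mathcal W\subset\R^b$ has $\ell_\infty$-diameter at most $W$ and $\|f_w-f_{w'}\|_\infty\le J\|w-w'\|_\infty$. It is fixed before the data are drawn. Its \emph{size} is
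\[
B=b\log(1+WJ).
\]
The \emph{margin} of $f$ on $(x,y)$ is $u_f(x,y)=\min_{\|\Delta\|\le\epsilon}yf(x+\Delta)$, and the adversarial training loss is
\[
\Loss_\epsilon(f)=\frac1n\sum_{i=1}^n\max_{\|\Delta\|\le\epsilon}\big(f(x_i+\Delta)-y_i\big)^2=\frac1n\sum_{i=1}^n\big(1-u_f(x_i,y_i)\big)^2 .
\]
We allow the Lipschitz bound $L=\infty$, with $1/L=0$. Appendix~\ref{app:notation} lists the remaining symbols.

\section{Related Work}

The law of robustness was conjectured for two-layer networks by \citet{bln} and proved for boundedly parametrized classes by \citet{bs}. The latter also gave a sum of bumps that matches it up to constant and logarithmic factors. The law has since been extended beyond isoperimetry \citep{wu,peter}, to Bregman losses \citep{das}, to discontinuous classifiers \citep{berg}, and to two-layer networks with unbounded weights \citep{shmalo}. \citet{more} relate Lipschitz constants to the robust generalization gap. These results concern orders of magnitude. We know of no earlier exact threshold, even for $\epsilon=0$.

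A second line of work bounds the size of networks that robustly memorize every well-separated data set \citep{gao,li,kim}. We study random data and allow a positive loss. That concentration of measure produces adversarial examples goes back to \citet{gilmer}, and \citet{sanyal} showed that fitting label noise harms robustness. Theorem~\ref{thm:test} gives an exact form of these effects for classes of bounded size.

Our main tool is the transport inequality of \citet{fathi}, which is dual to the functional Blaschke--Santal\'o inequality. Applying such an inequality to conditioned measures is the argument of \citet{marton}, and Fathi uses it for a centered set. The function $\Psi$ below is the Gaussian identification rate of \citet{ingber}, who compress one vector so as to tell it apart from an independent query. Our construction uses their quantization by spherical caps. Their converse is isoperimetric and relies on the query being independent of the code. In our problem the model depends on the instances of both labels, which is why we need the symmetrized inequality.

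\section{A Metric for the Cost of Fitting}

Fix $p\in(0,1/2]$. A labeling has \emph{difficulty} $p$ if the frequency $\hat p$ of its rarer label satisfies $|\hat p-p|\le n^{-1/4}$. We call the instances with the rarer label \emph{hard} and the others \emph{easy}, breaking a tie arbitrarily. We write $\sigma^2=4p(1-p)$, which is asymptotically the loss of the best constant model. For labels independent of the inputs, $\sigma^2$ is the conditional variance by which \citet{liu} measure difficulty. In general it is at least that large.

Suppose the easy label is $+1$. Consider a model that equals a constant $a$ near all instances except $qn$ hard ones, near which it equals $a-t$. Its loss is smallest at $a=1-2p+qt$, where it equals
\begin{equation}\label{eq:V}
V_p(q,t)=\sigma^2-4(1-p)qt+qt^2-(qt)^2 .
\end{equation}
This is the variance of a variable taking the values $1,-1,t-1$ with probabilities $1-p,\ p-q,\ q$. Such a model must hold the selected instances at distance $2\epsilon+t/L$ from the others.

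\begin{definition}
For $0\le\rho<\sqrt2$, let $\Psi(\rho)=-\log(1-\rho^2/2)$. For $0\le C<\sigma^2$ and $\bar\rho:=2\epsilon+2/L<\sqrt2$, the \emph{cost of fitting} is
\[
R(p,C)=\min\Big\{q\,\Psi(2\epsilon+t/L)\ :\ 0\le q\le p,\ \ 0\le t\le2,\ \ V_p(q,t)\le C\Big\}.
\]
\end{definition}

\begin{lemma}\label{lem:R}
Let $\gamma=\sigma^2-C$ and $\bar\rho\le\rho_0<\sqrt2$.
\begin{enumerate}
\item[(a)] If $C=0$, then $R=p\,\Psi(2\epsilon+2/L)$.
\item[(b)] If $\epsilon=0$, then $R=p\,\Psi\big(2(1-\sqrt C/\sigma)/L\big)$.
\item[(c)] Up to factors depending only on $\rho_0$, we have $\displaystyle R\asymp\frac{\gamma^2}{\sigma^2L^2}+\frac{\gamma\epsilon}{L}+\gamma\epsilon^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:R}.

\section{Theoretical Analysis}

We begin with Gaussian inputs, where $R$ is the exact answer. We then turn to the test set, and finally to general isoperimetric inputs.

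\subsection{Gaussian Inputs}

\begin{assumption}\label{asp}
The inputs $x_1,\dots,x_n$ are i.i.d.\ from $G$, and $m,n\to\infty$. The numbers $p$ and $C$ are fixed, while $\epsilon$, $L$ and $\F$ may vary with $(m,n)$. A scale $\rho$ is \emph{admissible} if $\limsup\rho<\sqrt2$ and $nm\rho^2/(m+n\log n)\to\infty$.
\end{assumption}

``With high probability'' means with probability $1-o(1)$ over the inputs, simultaneously for all labelings of difficulty $p$. In particular, no label noise is assumed. Distinct inputs lie at distance $\sqrt2+o(1)$, so the first condition on $\rho$ is the natural one for interpolation. The second restricts us to sizes $B\gg m+n\log n$, that is, to overparametrized models.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp}, let $0\le C<\sigma^2$, let $\bar\rho=2\epsilon+2/L$ be admissible, and let $R=R(p,C)$.
\begin{enumerate}
\item[(i)] For every fixed $\zeta\in(0,1)$ there is a constant $\tau>0$ with the following property. If $WJ\to\infty$ and $B\le(1-\zeta)\,nmR$, then with high probability every $f\in\F$ with $\Lip(f)\le L$ has $\Loss_\epsilon(f)>C+\tau$.
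\item[(ii)] For every $1\le b=o(nm\bar\rho^2)$ there is a class with $b$ parameters, $WJ\to\infty$ and $B\le(1+o(1))\,nmR$ that, with high probability, contains a model with $\Lip(f)\le L$ and $\Loss_\epsilon(f)\le C+o(1)$. If $C=0$, this model has loss exactly $0$.
\end{enumerate}
\end{theorem}

The proof is deferred to Appendices~\ref{app:lower} and~\ref{app:upper}. Solving $\kappa=p\Psi(2\epsilon+2/L)$ for $L$ gives \eqref{eq:star}. For balanced labels, $\epsilon=0$ and $\kappa\to0$, it gives $L^\star=(1+o(1))\sqrt{nm/B}$. The sharp constant in the law of robustness is therefore $1$, where \eqref{eq:liu} has $2^{-7}$.

Summing the fitting probabilities of individual models cannot prove part~(i). Take independent balanced labels and $\bar\rho\to0$. The single model that clips $L$ times the first coordinate has zero loss with probability $\exp(-(1+o(1))nm\bar\rho^2/8)$, whereas the true threshold is $(1+o(1))nm\bar\rho^2/4$. The data sets that this model fits are atypical, because their two classes are not centered. Our proof exploits this.

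We next consider a training set with several levels of difficulty.

\begin{corollary}\label{cor:mix}
Let the training set consist of a fixed number $K$ of components. Component $k$ has $(\alpha_k+o(1))n$ instances with $\alpha_k>0$, labels of difficulty $p_k$, and target loss $C_k<4p_k(1-p_k)$. Its inputs are $x_i=\Gamma_k(z_i)$, where $\Gamma_k$ is $1$-Lipschitz and all $z_i$ are i.i.d.\ from $G$. Put $R=\sum_k\alpha_kR(p_k,C_k)$.

Then Theorem~\ref{thm:main}(i) holds, with the conclusion that the loss on some component $k$ exceeds $C_k+\tau$. If $\Gamma_k(z)=\xi_k+z$ and the means $\xi_k$ are at mutual distance at least $4$, then Theorem~\ref{thm:main}(ii) holds, with loss at most $C_k+o(1)$ on every component.
\end{corollary}

The proof is in Appendix~\ref{app:mix}. The corresponding corollary of \citet{liu} takes a maximum over the components, whereas here the costs add up. By the contraction theorem of \citet{caffarelli}, the lower bound applies with the same constant to every density $e^{-U}$ with $\nabla^2U\succeq mI$.

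\subsection{Robustness on the Test Set}

The Lipschitz constant is only a proxy for overfitting. The next theorem concerns the test error itself and places no constraint on the Lipschitz constant.

\begin{theorem}\label{thm:test}
Under Assumption~\ref{asp}, fix $q\in(0,p]$, $u_0\in(0,1]$ and $\zeta\in(0,1)$. Let $\epsilon'\ge\epsilon$ be a test radius such that $\epsilon+\epsilon'$ is admissible, and put $B^\star=nm\,q\,\Psi(\epsilon+\epsilon')$.
\begin{enumerate}
\item[(i)] If $WJ\to\infty$ and $B\le(1-\zeta)B^\star$, the following holds with high probability. Every $f\in\F$ with margin at least $u_0$ on $(q-o(1))n$ instances of each label takes both signs on the $\epsilon'$-ball around a fresh input, with probability $1-o(1)$. Its robust test error at radius $\epsilon'$ is thus $1-o(1)$.
\item[(ii)] There is a class with $WJ\to\infty$ and $B\le(1+o(1))B^\star$ that, with high probability, contains the following model. It has margin $1$ on all easy instances and on $(q-o(1))n$ hard ones, and it equals the easy label on the $\epsilon'$-ball around a fresh input with probability $1-o(1)$.
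\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. If the training and test data share one distribution, the model in (ii) has robust test error $p+o(1)$. The largest attainable test radius is therefore
\begin{equation}\label{eq:radius}
\epsilon'=\sqrt{2\,(1-e^{-\kappa/q})}-\epsilon,\qquad\kappa=\frac{B}{nm},
\end{equation}
whenever this number is at least $\epsilon$. It shrinks as more hard instances are fit, and it loses exactly what is added to the training budget.

\subsection{General Isoperimetric Inputs}

A distribution $\mu$ on $\R^m$ is \emph{$c$-isoperimetric} if $\mu(|\varphi-\E_\mu\varphi|\ge s)\le2e^{-ms^2/(2c)}$ for all bounded $1$-Lipschitz $\varphi$ and all $s\ge0$. The next result is nonasymptotic, and $\sigma^2$ now denotes any lower bound on the empirical variance of the labels.

\begin{theorem}\label{thm:iso}
Let the inputs be i.i.d.\ from a $c$-isoperimetric distribution. Fix $\epsilon\ge0$, $0<\gamma\le\sigma^2\le1$ and $\delta\in(0,1)$, and let
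\[
r^2=\frac{16c}{nm}\Big(b\log\big(1+8WJ/\gamma\big)+2n+\log(1/\delta)\Big).
\]
With probability at least $1-\delta$, for every labeling with empirical variance at least $\sigma^2$, every $f\in\F$ with $\Loss_\epsilon(f)\le\sigma^2-\gamma$ satisfies
\[
\Lip(f)\ \ge\ \max\Big\{\frac{\gamma}{4\sigma r},\ \frac{\gamma\epsilon}{2r^2}\Big\},
\]
and no such $f$ exists if $\gamma\epsilon^2>16r^2$.
\end{theorem}

The proof is in Appendix~\ref{app:iso}. The theorem applies to any budget that contains the Euclidean ball of radius $\epsilon$, since a larger budget only increases the loss.

To compare with \eqref{eq:liu}, take i.i.d.\ data with noise level $\sigma^2$. By Hoeffding's inequality, the empirical variance is at least $\sigma^2-\gamma/2$ with probability at least $1-2e^{-n\gamma^2/32}$. Let $b\ge n$, as in the regime that \citet{liu} consider, and $WJ\ge1$. For a fixed value of $\gamma_h$, the first term applied to the clean loss then recovers \eqref{eq:liu} up to an absolute constant. It also gains a factor $1/\sigma$, as does the refined bound of \citet{bs}.

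The other two conclusions have no counterpart in \eqref{eq:liu}. The second term dominates once $\epsilon>r/(2\sigma)$, and it grows like $nm/b$ instead of $\sqrt{nm/b}$. By Lemma~\ref{lem:R}(c) and Theorem~\ref{thm:main}(ii), all three conclusions are of optimal order for Gaussian inputs.

\section{Case Study and Discussion}

Take $\kappa=0.05$. For $p=0.1$, formula \eqref{eq:star} gives $L^\star\approx2.3$, $4.1$ and $23$ at $\epsilon=0$, $0.2$ and $0.4$. For $p=0.5$ it gives $4.6$ and $55$ at the first two budgets, and the third cannot be fit. For each $p$, the bound \eqref{eq:liu} is the same at all three budgets. The exact law thus confirms the thesis of \citet{liu} that difficulty and budget reinforce each other.

The optimal model spends its entire size on hard instances. By Lemma~\ref{lem:R}(c), lowering the loss by a small amount $\gamma$ costs order $\gamma^2$ in clean training, but order $\gamma$ under any fixed positive budget.

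Our results have three limitations. Exactness is proved for Gaussian inputs and Euclidean budgets. The optimal class draws its weights from a large codebook, so we make no claim that standard networks or gradient methods attain the threshold. Finally, like \citet{liu}, we assume a bounded parametrization.

\section{Conclusion}

We have replaced the Lipschitz lower bound for adversarial training by an exact law on Gaussian inputs, and obtained with it an exact threshold for the loss of robustness on test data. For general isoperimetric inputs, we have made the role of the budget explicit. We leave open the exact law for $\ell_\infty$ budgets and for sizes of order $m+n\log n$ or smaller.

\appendix

\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{l|l}
$n,\ m,\ b$ & Numbers of instances, input coordinates and parameters.\\
$B,\ \kappa$ & The size $b\log(1+WJ)$ and the ratio $B/(nm)$.\\
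$p,\ \sigma^2$ & Difficulty and variance of the labels.\\
$C,\ \gamma$ & Target loss and the gap $\sigma^2-C$.\\
$q,\ t$ & Fraction of instances selected for fitting, and their change in output.\\
$\bar\rho,\ \eta$ & The scales $2\epsilon+2/L$ and $\sqrt{6\log n/m}$.\\
$\rho_0,\ \Lambda$ & A constant below $\sqrt2$, and $1/(1-\rho_0^2/2)$.\\
$\pi(A)$ & Price of the set $A$ (Appendix~\ref{app:lower}).
\end{tabular}
\end{center}

\section{Proofs in Theoretical Analysis}

In asymptotic statements, $\rho_0<\sqrt2$ is a constant exceeding the upper limit of the admissible scale in question. The function $\Psi$ is convex and increasing, and on $[0,\rho_0]$
\begin{equation}\label{eq:psi}
\rho^2/2\le\Psi(\rho)\le\Lambda\rho^2/2,\qquad\Psi'(\rho)\le\Lambda\rho .
\end{equation}
Every admissible $\rho$ satisfies $\eta=o(\rho)$. For $z\sim G$ and a unit vector $v$, Chernoff's bound gives
\begin{equation}\label{eq:tails}
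\Prob\big(|\|z\|-1|>\eta\big)\le2n^{-3},\qquad\Prob\big(|\langle z,v\rangle|>\eta\big)\le2n^{-3}.
\end{equation}

We also use nets. Split a cube of side $W$ containing $\mathcal W$ into at most $(1+WJ/\tau)^b$ cells of side at most $\tau/J$. Given a subclass of $\F$, choose one of its members from each cell that contains one. This \emph{$\tau$-net} lies inside the subclass and has log-cardinality at most $H_\tau=b\log(1+WJ/\tau)$. Replacing a model by its net point changes its values and margins by at most $\tau$, and its loss by at most $4\tau$. If $\tau\le1$ is fixed and $WJ\to\infty$, then $H_\tau\le B+b\log(1/\tau)=(1+o(1))B$.

\subsection{Proof of Lemma~\ref{lem:R}}\label{app:R}

(a) The variance $V_p(q,t)$ vanishes only at $(q,t)=(p,2)$.

(b) Replace a feasible pair $(q,t)$ by $(p,\,t\sqrt{q/p})$. This preserves $qt^2$ and does not decrease $qt$, so by \eqref{eq:V} it does not increase $V_p$. It does not increase the cost either, because $\Psi(\rho)/\rho^2$ is increasing. It remains to note that $V_p(p,t)=\sigma^2(1-t/2)^2$.

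(c) By \eqref{eq:V}, a feasible pair has $qt\ge\gamma/4$. Hence
\begin{equation}\label{eq:qt}
q\ge\gamma/8,\qquad t\ge\gamma/2,\qquad qt^2\ge\gamma^2/(16p).
\end{equation}
With \eqref{eq:psi}, this gives $R\ge\gamma\epsilon^2/4+\gamma\epsilon/(2L)+\gamma^2/(32pL^2)$.

For the upper bound, suppose first that $\gamma\le p$. Take $t=\max\{\gamma/p,\min(1,\epsilon L)\}$ and $q=\gamma/t\le p$. Since $t\le1$, we have $\sigma^2-V_p(q,t)\ge qt=\gamma$. The cost is at most
\[
\Lambda\big(4\gamma\epsilon^2/t+\gamma t/L^2\big)\le\Lambda\big(4\gamma\epsilon^2+5\gamma\epsilon/L+\gamma^2/(pL^2)\big).
\]
If $\gamma>p$, the pair $(p,2)$ costs at most $4\Lambda p(\epsilon^2+L^{-2})\le4\Lambda(\gamma\epsilon^2+\gamma^2/(pL^2))$. Finally, $2p\le\sigma^2\le4p$. \qed

In particular, $R\asymp\bar\rho^2$ for fixed $p$ and $C$. So $m+n\log n=o(nmR)$ when $\bar\rho$ is admissible.

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:lower}

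Write $\KL(\nu)$ for the relative entropy of $\nu$ with respect to $G$, and $W_2$ for the quadratic Wasserstein distance. Theorem~1.1 of \citet{fathi}, rescaled to $G$, states that if at least one of two probability measures $\nu,\nu'$ has mean zero, then
\begin{equation}\label{eq:fathi}
W_2^2(\nu,\nu')\le\frac2m\big(\KL(\nu)+\KL(\nu')\big).
\end{equation}
Let $\Ball=\{z:\|z\|^2\le1+3\eta\}$. The \emph{price} of a Borel set $A$ is
\[
\pi(A)=\inf\Big\{\frac{\KL(\nu)}m+\frac\Lambda2\Big\|\int z\,d\nu\Big\|^2\ :\ \nu\text{ a probability measure with }\nu(A\cap\Ball)=1\Big\}.
\]

\begin{lemma}\label{lem:pair}
If $0\le\rho\le\rho_0$ and $\dist(A,A')\ge\rho$, then $\pi(A)+\pi(A')\ge(1-3\Lambda\eta)\Psi(\rho)$. Moreover, every Borel set $A$ satisfies $m\,\pi(A)\le(1+\Lambda)\log\big(1/G(A\cap\Ball)\big)$.
\end{lemma}

\begin{proof}
Let $X\in A\cap\Ball$ and $X'\in A'\cap\Ball$ be random vectors with finite relative entropies and means $a,a'$. Put $\lambda=1/(1-\rho^2/2)\in[1,\Lambda]$, so that $\log\lambda=\Psi(\rho)$ and $\lambda\rho^2=2(\lambda-1)$. Define $Y=\sqrt\lambda(X-a)$ and $Y'=\sqrt\lambda(X'-a')$.

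Up to a constant, $\KL(X)$ is $\frac m2\E\|X\|^2$ minus the differential entropy of $X$. Therefore
\[
\tfrac2m\KL(Y)=\tfrac2m\KL(X)-\log\lambda+(\lambda-1)\E\|X\|^2-\lambda\|a\|^2,
\]
and likewise for $Y'$. Every coupling has $\|X-X'\|\ge\rho$, so
\[
W_2^2(Y,Y')\ge\lambda\big(\rho^2-\|a-a'\|^2\big)\ge2(\lambda-1)-2\lambda\big(\|a\|^2+\|a'\|^2\big).
\]
Apply \eqref{eq:fathi} to $Y$ and $Y'$, and use $\E\|X\|^2,\E\|X'\|^2\le1+3\eta$. After rearranging, we obtain
\[
\log\lambda-3\eta(\lambda-1)\le\frac{\KL(X)+\KL(X')}m+\frac\lambda2\big(\|a\|^2+\|a'\|^2\big).
\]
Since $\lambda-1\le\lambda\log\lambda\le\Lambda\Psi(\rho)$, the first claim follows.

For the second claim, take $\nu=G(\,\cdot\mid A\cap\Ball)$. Then $\KL(\nu)=\log(1/G(A\cap\Ball))$, and by \eqref{eq:fathi} its squared mean is at most $W_2^2(\nu,G)\le2\KL(\nu)/m$.
\end{proof}

The next lemma bounds the total price that a class can pay.

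\begin{lemma}\label{lem:total}
Fix a family of at most $e^H$ tuples $(A_1,\dots,A_T)$ of Borel sets, and let $z_1,\dots,z_n$ be i.i.d.\ from $G$. With probability $1-o(1)$, for every tuple in the family and every map $s:[n]\to[T]$ with $z_i\in A_{s(i)}$ for all $i$,
\[
m\sum_{i=1}^n\pi(A_{s(i)})\le H+4\Lambda T(m+n).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the matrix with rows $z_i$. Let $\Omega$ be the event that all $z_i$ lie in $\Ball$ and $\|Z\|^2\le5(m+n)/m$. The standard bound $\Prob(\|Z\|>1+2\sqrt{n/m})\le e^{-n/2}$ \citep[Theorem~II.13]{ds} and \eqref{eq:tails} give $\Prob(\Omega)=1-o(1)$.

For each tuple and each map $s$, consider the event $E=\Omega\cap\{z_i\in A_{s(i)}\text{ for all }i\}$. The union of those events with $\Prob(E)<e^{-H-n}T^{-n}$ has probability at most $e^{-n}$. It therefore suffices to prove the inequality, which is deterministic, whenever $\Prob(E)\ge e^{-H-n}T^{-n}$.

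Let $Q$ be the law of $Z$ given $E$, with marginals $Q_1,\dots,Q_n$. For each $k$ such that $I_k=s^{-1}(k)$ is nonempty, let $\nu_k$ be the average of the $Q_i$ over $i\in I_k$. Then $\nu_k(A_k\cap\Ball)=1$. Relative entropy is convex, and it is superadditive with respect to a product measure, so
\[
\sum_k|I_k|\,\KL(\nu_k)\le\sum_i\KL(Q_i)\le\log\frac1{\Prob(E)}\le H+n(1+\log T)\le H+nT .
\]
Since $E\subset\Omega$, Jensen's inequality gives
\[
|I_k|\,\Big\|\int z\,d\nu_k\Big\|^2\le\E_Q\frac{\|Z^\top\mathbf 1_{I_k}\|^2}{|I_k|}\le\frac{5(m+n)}m .
\]
Using $\nu_k$ in the definition of $\pi(A_k)$ and summing over $k$ proves the claim.
\end{proof}

We now solve the allocation problem. Let $\psi(t)=\Psi(2\epsilon+t/L)$ for $0<t\le2$, and $\psi(t)=0$ for $t\le0$.

\begin{lemma}\label{lem:alloc}
Suppose $\hat pn$ instances are hard, where $0<\hat p\le1/2$. Let numbers $u_i\in[-1,1]$ and $\pi_i\in[0,\infty)$ satisfy $\pi_i+\pi_j\ge\psi(u_i+u_j)$ for every easy $i$ and hard $j$. Then some $(q,t)\in[0,\hat p]\times[0,2]$ satisfies
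\[
V_{\hat p}(q,t)\le\frac1n\sum_i(1-u_i)^2,\qquad q\,\Psi(2\epsilon+t/L)\le\bar\pi:=\frac1n\sum_i\pi_i .
\]
\end{lemma}

\begin{proof}
We write $p$ for $\hat p$. Minimize $\ell=\sum_i\omega_i(1-u_i)^2$ over weights $\omega_i\ge0$ that have total $1-p$ on the easy instances, have total $p$ on the hard ones, and satisfy $\sum_i\omega_i\pi_i=\bar\pi$. Uniform weights are feasible, so it suffices to bound the minimum from below. It is attained at a vertex, which has at most three nonzero weights. Hence one of the two groups is carried by a single instance, whose price we denote by $\pi_0$.

\emph{Case 1: a single easy instance, with margin $a$.} For hard $j$, put $t_j=(a+u_j)_+$. Let $q$ be the weight of the hard instances with $t_j>0$, and let $t$ be the weighted mean of these $t_j$, with $t=0$ if $q=0$. Since $\psi$ is convex on $(0,2]$,
\[
q\psi(t)\le\sum_{j\text{ hard}}\omega_j\psi(t_j)\le p\pi_0+\sum_{j\text{ hard}}\omega_j\pi_j\le\bar\pi,
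\]
where the last step uses $p\le1-p$. An instance with $t_j=0$ has $u_j\le-a$, and the others have $u_j=t_j-a$. By Jensen's inequality,
\[
\ell\ge(1-p)(1-a)^2+(p-q)(1+a)^2+q(1+a-t)^2\ge V_p(q,t).
\]

\emph{Case 2: a single hard instance, with margin $-a$.} For easy $i$, put $t_i=(u_i-a)_+$, so that $(1-u_i)^2\ge(1-a-t_i)^2$. Choose weights $0\le\omega'_i\le\omega_i$ of total $p$ on the easy instances, filling them in decreasing order of $t_i$. Let $q$ be the $\omega'$-weight of the instances with $t_i>0$, and let $t$ be their $\omega'$-mean, with $t=0$ if $q=0$. Then
\[
q\psi(t)\le\sum_{i\text{ easy}}\omega'_i\psi(t_i)\le p\pi_0+\sum_{i\text{ easy}}\omega_i\pi_i=\bar\pi .
\]
If $q<p$, then $\omega'_i=\omega_i$ whenever $t_i>0$, so
\[
\ell\ge p(1+a)^2+(1-p-q)(1-a)^2+q(1-a-t)^2 .
\]
This is at least the variance of a variable taking the values $-1,1,1-t$ with probabilities $p,\ 1-p-q,\ q$. That variable has the same second moment as the one defining $V_p(q,t)$, and its mean satisfies $|1-2p-qt|\le1-2p+qt$. Hence $\ell\ge V_p(q,t)$.

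If $q=p$, the $\omega$-mean $\bar t$ of the $t_i$ over all easy instances is at most $t$. Hence
\[
\ell\ge p(1+a)^2+(1-p)(1-a-\bar t)^2\ge p(1-p)(2-\bar t)^2\ge p(1-p)(2-t)^2=V_p(p,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first choose $\tau$. By compactness, as $\tau\to0$, every pair that is feasible for $(p',C+9\tau)$ with $|p'-p|\le\tau$ comes uniformly close to the feasible set for $(p,C)$. These sets do not depend on $\epsilon$ or $L$. By \eqref{eq:psi}, the partial derivatives of $q\Psi(2\epsilon+t/L)$ in $q$ and $t$ are at most $\Lambda\bar\rho^2$, while $R\asymp\bar\rho^2$. So we can fix $\tau$, the reciprocal of an integer, such that
\begin{equation}\label{eq:stable}
R(p',C+9\tau)\ge(1-\zeta/2)R\qquad\text{whenever }|p'-p|\le\tau\text{ and }p'\le1/2 .
\end{equation}

Take a $\tau$-net of the models with $\Lip(f)\le L$. To each net point $g$ attach the $T=2(2/\tau+1)$ closed sets
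\[
A_{y,u}=\{x:u_g(x,y)\ge u\},\qquad y\in\{-1,+1\},\quad u\in\tau\mathbb Z\cap[-1,1].
\]
We claim that if $u+u'>0$, then
\begin{equation}\label{eq:sep}
\dist(A_{+1,u},A_{-1,u'})\ge2\epsilon+(u+u')/L .
\end{equation}
Indeed, $g\ge u$ on the $\epsilon$-ball around a point of the first set, and $g\le-u'$ on the $\epsilon$-ball around a point of the second. These balls are therefore disjoint and at distance at least $(u+u')/L$.

Work on the event of Lemma~\ref{lem:total} for this family. Suppose that, for some labeling of difficulty $p$, a model $f$ has $\Lip(f)\le L$ and $\Loss_\epsilon(f)\le C+\tau$. Let $g$ be its net point, and let $u_i$ be $u_g(x_i,y_i)$ rounded down to $\tau\mathbb Z$. Then $x_i\in A_{y_i,u_i}$ and $\frac1n\sum_i(1-u_i)^2\le C+9\tau$.

By \eqref{eq:sep} and Lemma~\ref{lem:pair}, the numbers $\pi_i=\pi(A_{y_i,u_i})/(1-3\Lambda\eta)$ satisfy the hypothesis of Lemma~\ref{lem:alloc}. That lemma and Lemma~\ref{lem:total} give
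\[
nm\,R(\hat p,C+9\tau)\le\frac{H_\tau+4\Lambda T(m+n)}{1-3\Lambda\eta}\le(1-\zeta+o(1))\,nmR .
\]
This contradicts \eqref{eq:stable} for large $m$ and $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:upper}

\begin{lemma}\label{lem:code}
Let $q\le p$ be bounded away from $0$, and let $a\in[0,1]$, $t\in(0,2]$ and $\epsilon'\ge\epsilon$. Suppose $\rho=\epsilon+\epsilon'+t/L$ is admissible. There is a finite set of continuous $L$-Lipschitz functions $\R^m\to[-1,1]$, of log-cardinality at most $(1+o(1))\,nm\,q\Psi(\rho)$, with the following property. With high probability it contains a function $f$ such that, writing $y_0$ for the easy label,
\begin{enumerate}
\item[(a)] $y_0f=\max\{a-t,-1\}$ on the $\epsilon$-balls around $\lceil q\hat pn/p\rceil$ hard instances;
\item[(b)] $y_0f=a$ on the $\epsilon'$-balls around all other instances;
\item[(c)] $y_0f=a$ on the $\epsilon'$-ball around a fresh input, with probability $1-o(1)$.
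\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, changing $\rho$ by $O(\eta)$ changes $\Psi(\rho)$ by a factor $1+o(1)$. So if $L=\infty$, we may replace it by $1/\eta$. Put $\rho'=\rho+6\eta$, and define $\theta\in(0,\pi/2)$ by $2\sin(\theta/2)=\rho'$. Then $\cos\theta=e^{-\Psi(\rho')}$.

\emph{The codebook.} Say that a unit vector $v$ covers $x$ if $\langle x,v\rangle\ge\|x\|\sin\theta$. The cap of such $v$ projects onto an $(m-1)$-dimensional ball of radius $\cos\theta$. The unit sphere has area at most $2m$ times the volume of the unit $(m-1)$-ball. So the cap has normalized measure at least $e^{-m\Psi(\rho')}/(2m)$.

It follows that $N=\lceil4m\,e^{m\Psi(\rho')}\log n\rceil$ independent uniform unit vectors fail to cover a given $x$ with probability at most $n^{-2}$. By averaging, we can fix a codebook of $N$ vectors whose uncovered set has $G$-measure at most $n^{-2}$.

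Let $v_j$ be the first codeword covering $x_j$, or the first codeword if none does. It is independent of $x_i$ for $i\ne j$. By \eqref{eq:tails}, with probability $1-O(1/n)$ every input is covered, and
\begin{equation}\label{eq:good}
|\|x_i\|-1|\le\eta,\qquad|\langle x_i,v_j\rangle|\le\eta\qquad\text{for all }i\ne j .
\end{equation}
Given the training set, a fresh input also satisfies these bounds with probability $1-O(n^{-2})$.

\emph{The model.} For a unit vector $v$, define the $1$-Lipschitz function
\[
\varphi_v(x)=\cos(\theta/2)\,\langle x,v\rangle-\sin(\theta/2)\,\big\|x-\langle x,v\rangle v\big\| .
\]
For $i\ne j$, \eqref{eq:good} gives $\varphi_{v_j}(x_i)\le\eta-\frac{\rho'}2(1-2\eta)\le-\rho/2$. Next write $\langle x_j,v_j\rangle=\|x_j\|\sin\alpha$ with $\alpha\in[\theta,\pi/2]$. Then
\[
\varphi_{v_j}(x_j)=\|x_j\|\sin(\alpha-\theta/2)\ge(1-\eta)\rho'/2\ge\rho/2 .
\]
Choose a set $S$ of $\lceil q\hat pn/p\rceil$ hard instances, and put $\Phi=\max_{j\in S}\varphi_{v_j}$ and
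\[
f=y_0\max\Big\{-1,\ a-\min\big\{t,\ L\,(\Phi+\rho/2-\epsilon')_+\big\}\Big\}.
\]
This function is $L$-Lipschitz. On the balls in (a), $\Phi+\rho/2-\epsilon'\ge\rho-\epsilon-\epsilon'=t/L$. On the balls in (b) and (c), $\Phi+\rho/2-\epsilon'\le0$. This proves the three properties.

\emph{The count.} The function $f$ is determined by $y_0$ and a tuple of $(1+o(1))qn$ codewords, with repetitions allowed. The logarithm of the number of choices is at most
\[
(1+o(1))\,qn\,m\Psi(\rho')+O\big(n\log(m\log n)\big).
\]
Since $n\log m\le m+2n\log n$, the last term is $o(nm\rho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $(q,t)$ attain $R$, and take $a=1-2p+qt$ and $\epsilon'=\epsilon$. By \eqref{eq:qt}, $q$ is bounded away from $0$ and $2\epsilon+t/L$ is admissible. The function given by Lemma~\ref{lem:code} has loss at most $V_p(q,t)+o(1)\le C+o(1)$, because clipping at $-1$ can only lower the loss. If $C=0$, then $(q,t,a)=(p,2,1)$ and every hard instance is selected, so the loss is $0$.

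It remains to parametrize the set. Let $B_0=(1+o(1))nmR$ bound its log-cardinality, and let $M=\lceil e^{B_0/b}\rceil$. Index the set by $\mathcal W=\{1,\dots,M\}^b$, with repetitions. Then $W=M$ and $J=2$ are valid, $WJ\to\infty$, and $B\le B_0+b\log5=(1+o(1))nmR$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mix}}\label{app:mix}

For the lower bound, choose $\tau$ so that \eqref{eq:stable} holds for every component. Attach to each net point the $KT$ sets $\Gamma_k^{-1}(A_{y,u})$, and apply Lemma~\ref{lem:total} to the vectors $z_i$. Taking preimages under a $1$-Lipschitz map does not decrease distances, so \eqref{eq:sep} holds within each component. Suppose an $L$-Lipschitz model has loss at most $C_k+\tau$ on every component. Applying Lemma~\ref{lem:alloc} to each component and summing gives
\[
(1-\zeta/2-o(1))\,nmR\le\frac{H_\tau+4\Lambda KT(m+n)}{1-3\Lambda\eta},
\]
which is a contradiction as before.

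For the upper bound, apply Lemma~\ref{lem:code} to each component, with $L=1/\eta$ if $L=\infty$. Use the $k$-th function, translated by $\xi_k$, on the ball of radius $1+\eta+\epsilon$ around $\xi_k$. With high probability this ball contains all perturbed inputs of component $k$. The $K$ balls are at mutual distance at least $2-2\eta-2\epsilon\ge2/L$, so the function defined on their union is $L$-Lipschitz. Extend it to $\R^m$ with the same Lipschitz constant and clip it to $[-1,1]$. The log-cardinalities add up, and we parametrize as above. \qed

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}

(i) Put $\rho=\epsilon+\epsilon'$, and take a $(u_0/3)$-net of $\F$. To each net point $g$ attach the three sets $A_{+1}$, $A_{-1}$ and $\R^m$, where $A_y=\{x:u_g(x,y)\ge2u_0/3\}$. Work on the event of Lemma~\ref{lem:total}.

Let $f$ be as in the statement, with net point $g$. Assign the instances with label $y$ on which $f$ has margin at least $u_0$ to $A_y$, and all remaining instances to $\R^m$. Prices are nonnegative, so for both labels
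\[
(q-o(1))\,nm\,\pi(A_y)\le(1+o(1))B+12\Lambda(m+n).
\]
Hence $\pi(A_y)\le(1-\zeta+o(1))\Psi(\rho)$.

Let $A'_y$ be the set of $x$ such that $yg\le u_0/3$ on the whole $\epsilon'$-ball around $x$. This ball is disjoint from the $\epsilon$-ball around any point of $A_y$, so $\dist(A_y,A'_y)\ge\rho$. The first part of Lemma~\ref{lem:pair} gives $\pi(A'_y)\ge(\zeta-o(1))\Psi(\rho)$, and the second part gives
\[
G(A'_y)\le G(\R^m\setminus\Ball)+\exp\Big(-\frac{(\zeta-o(1))\,m\Psi(\rho)}{1+\Lambda}\Big)=o(1).
\]
If $x\notin A'_y$, then $yf>0$ somewhere on the $\epsilon'$-ball around $x$. So $f$ takes both signs on this ball for every $x\notin A'_{+1}\cup A'_{-1}$.

(ii) Apply Lemma~\ref{lem:code} with $a=1$, $t=2$ and $L=\infty$, and parametrize the set as in Appendix~\ref{app:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

If $\gamma\epsilon^2>16r^2$, take a $(\gamma/8)$-net of $\F$. Otherwise, take a $(\gamma/8)$-net of the models whose Lipschitz constant is strictly below the claimed bound. It suffices to show that, with probability at least $1-\delta$, no net point has loss at most $\sigma^2-\gamma/2$ for any labeling in question.

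Let $g$ be a net point and $a$ a median of $g$ under $\mu$. Let $D(x)$ be the larger of the distances from $x$ to the closed sets $\{g\ge a\}$ and $\{g\le a\}$. If $\mu(A)\ge1/2$, the function $\min\{\dist(\cdot,A),s\}$ has mean at most $s/2$. Isoperimetry then gives $\mu(\dist(\cdot,A)\ge s)\le2e^{-ms^2/(8c)}$. Hence $\mu(D\ge s)\le4e^{-ms^2/(8c)}$, and
\[
\E\,e^{mD^2/(16c)}\le1+\int_1^\infty4s^{-2}\,ds=5<e^2 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ every net point satisfies $\frac1n\sum_iD(x_i)^2\le r^2$. This event does not involve the labels.

Suppose that $\Loss_\epsilon(g)\le\sigma^2-\gamma/2$. Put $D_i=D(x_i)$ and $t_i=(u_g(x_i,y_i)-y_ia)_+\in[0,2]$. Then
\[
\frac1n\sum_i(1-y_ia-t_i)^2\le\sigma^2-\frac\gamma2,\qquad\frac1n\sum_i(1-y_ia)^2=\frac1n\sum_i(y_i-a)^2\ge\sigma^2 .
\]
Expanding the square gives the first inequality below, and the triangle inequality gives the second:
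\begin{equation}\label{eq:t}
\frac1n\sum_it_i\ge\frac\gamma8,\qquad\Big(\frac1n\sum_it_i^2\Big)^{1/2}\ge\sigma-\sqrt{\sigma^2-\gamma/2}\ge\frac\gamma{4\sigma}.
\end{equation}
There is a point within distance $D_i$ of $x_i$ at which $y_ig\le y_ia$. So $t_i=0$ if $D_i\le\epsilon$. Otherwise, moving a distance $\epsilon$ towards that point shows that $t_i\le\Lip(g)(D_i-\epsilon)$. Consequently $t_i\le\Lip(g)D_i$, and for $\epsilon>0$ also
\[
t_i\le\frac{\Lip(g)D_i^2}{4\epsilon},\qquad t_i\le\frac{2D_i^2}{\epsilon^2}.
\]
Inserting these three bounds in \eqref{eq:t} yields $\Lip(g)\ge\gamma/(4\sigma r)$, $\Lip(g)\ge\gamma\epsilon/(2r^2)$ and $\gamma\epsilon^2\le16r^2$. The last two are trivial for $\epsilon=0$. In either case this contradicts the choice of the net. \qed

\end{document}
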